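# The price of flexibility: lower bounds for ordered Weber problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a polyhedral gauge in $\mathbb R^d$, the ordered Weber problem with $M$ demand points can be solved for all non-negative rank weights by inspecting a finite dominating set of $O(M^{2d})$ points. We show that no linear or second-order cone formulation improves on this exponent.

For every gauge, every fixed $d$ and every $\delta>0$ there are $M$ weighted demand points for which such a formulation needs size $M^{2d-\delta}$, provided that the rank weights enter only its objective and it is valid for all of them. The bound is unconditional and tolerates a small inverse polynomial error. It becomes $M^{2dN-\delta}$ for a fixed number $N$ of facilities with closest assignment.

For a rational polygonal gauge, the planar problem can be solved in $O(M^4)$ operations, and a high-precision algorithm with a smaller exponent would give an exponential speed-up for satisfiability with clauses of unbounded width. For $\ell_p$-norms with rational $1<p<\infty$, both single facility lower bounds hold with exponent $2d$ and equal demand weights.

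**Key words:** Location theory, ordered median, global optimization, extended formulations, complexity

## 1 Introduction

The ordered Weber problem treats the median, center, centdian and trimmed objectives of location theory within one model. An account of the subject is given in the book of Nickel and Puerto [18]. In this paper we ask how much this generality costs.

Let $\gamma$ be a gauge on $\mathbb R^d$, that is, the Minkowski functional of a compact convex set with the origin in its interior. A *configuration* consists of demand points $a_1,\dots,a_M\in\mathbb R^d$, not necessarily distinct, with weights $w_1,\dots,w_M>0$. Let $D(x)\in\mathbb R^M$ be the vector of the distances $w_i\gamma(x-a_i)$ in non-decreasing order. Given rank weights $\lambda\in\mathbb R^M_+$, the problem is

$$\operatorname{opt}(\lambda)=\min_{x\in\mathbb R^d}F_\lambda(x),\qquad F_\lambda(x)=\langle\lambda,D(x)\rangle. \tag{1}$$

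In the usual classification scheme it is written $1/\mathbb R^d/\bullet/\gamma/\Sigma_{ord}$.

Rodríguez-Chía, Nickel, Puerto and Fernández [22] began the algorithmic study of (1). For a fixed polygonal gauge they showed that the bisectors cut the plane into $O(M^4)$ ordered regions. They also showed that the intersections of bisectors and fundamental directions form a finite dominating set (FDS) for all $\lambda$.

If $\lambda_1\le\dots\le\lambda_M$, the problem is convex and enumeration can be avoided. There are fast algorithms for the rectilinear case [15], and linear or second-order cone formulations of size $O(M^2)$ [19, 4]. For general $\lambda$, the alternatives to enumeration include branch and bound [8] and hierarchies of semidefinite relaxations [4], and these have not lowered its exponent. The closest negative result is that of Puerto and Rodríguez-Chía [20], who exclude an FDS of polynomial size on networks when the number of facilities is variable. For one facility in the plane we know of no earlier superquadratic lower bound, either on formulation size or on running time.

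Counting regions cannot provide such a bound, because the convex problem has exactly the same regions. Counting candidate solutions is not enough either, since a polygon with $n$ vertices may have a formulation of size $O(\log n)$ [3]. We prove the following, for fixed $\gamma$, $d$ and $0<\delta<1$.

1. **Formulations.** For every gauge there are weighted configurations on which every linear or second-order cone formulation, valid for all $\lambda\ge0$ and with $\lambda$ only in the objective, has size at least $M^{2d-\delta}$ (Theorem 3.1). For a fixed number $N$ of facilities with closest assignment the bound is $M^{2dN-\delta}$ (Theorem 4.1). No complexity assumption is used. For polyhedral gauges the FDS attains both exponents.
2. **Running time.** For a rational polygonal gauge, a high-precision algorithm with exponent $4-\delta$ for the weighted planar problem would decide satisfiability of formulas with $n$ variables and $2^{n^{0.99}}$ clauses of arbitrary width in time $2^{(1-\delta/4)n+o(n)}$ (Theorem 3.2). The exponent $4$ is attained (Proposition 3.1).
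3. **Equal weights.** For $\ell_p$-norms with rational $1<p<\infty$, both single facility lower bounds hold in every dimension, with exponent $2d-\delta$ and all $w_i=1$ (Theorem 5.1).

All three results come from one construction, whose simplest form is the following.

**Example 1.1.** On the line, take unit weights, the demand points $-12,-10,-8,-6,10,12,18,20$, and $\lambda=(0,1,0,1,0,1,0,1)$. Then $F_\lambda$ equals $50$ at $x=0,2,4,6$ and $52$ at $x=1,3,5$. A local minimum appears whenever the distances to one of the two pairs on the left coincide with those to one of the two pairs on the right.

The two groups act like the scales of a vernier: $4\sigma$ demand points produce $\sigma^2$ equally spaced dips. We superpose many verniers and let $\lambda$ choose their amplitudes. The objective can then be prescribed, within a large class of functions, on a grid of nearly $M^{2d}$ points. Related encodings by sliding intervals and by sums of two offsets were used for shape matching by Barequet and Har-Peled [2] and by Bringmann, Künnemann and Nusser [7].

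Section 2 develops this construction. Section 3 applies it to the single facility problem and Section 4 to several facilities. Section 5 treats equal weights and closes with some open questions.

## 2 Geometrical properties

We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the unit vectors. Implied constants may depend on the gauge and the dimension, and later on $N$ and $\delta$.

We first compute the effect of alternating rank weights. For integers $\sigma,q\ge1$ and $r$, put

$$W_{\sigma,q,r}(t)=\sum_{k=0}^{\sigma^2-1}\max\{0,\tfrac12-|t-r-kq|\}.$$

This function is $1$-Lipschitz and takes values in $[0,\frac12]$. It equals $\frac12$ at the points $r+kq$, $0\le k<\sigma^2$, and vanishes at all other integers.

**Lemma 2.1.** *Let $\theta>0$ and $y,y'\in\mathbb R$. Let $z_1\le\dots\le z_{4\sigma}$ be the endpoints of the intervals*

$$y+\theta\,[-iq,\,-iq+\tfrac12],\qquad y'+\theta\,[r+i\sigma q,\,r+i\sigma q+\tfrac12],\qquad 0\le i<\sigma. \tag{2}$$

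*Then*

$$\sum_{k=1}^{4\sigma}(-1)^kz_k=\theta\Big(\sigma-2W_{\sigma,q,r}\big((y-y')/\theta\big)\Big).$$

*Proof:* Each of the two families in (2) consists of disjoint intervals of total length $\theta\sigma/2$. The alternating sum is the length of the set of real numbers that exceed an odd number of the $z_k$. Up to endpoints, this set is the symmetric difference of the unions of the two families.

The $i$-th interval of the first family and the $j$-th interval of the second overlap in length

$$\theta\max\{0,\tfrac12-|(y-y')/\theta-r-(i+j\sigma)q|\}.$$

Finally, $i+j\sigma$ takes each value in $\{0,\dots,\sigma^2-1\}$ exactly once. □

We will take $y$ and $y'$ to be linear functions of the location. This is possible because the distance to a remote demand point is almost affine. The next definition lists the properties that we need.

**Definition 2.1.** *A slope system is a set $V\subset\mathbb R^d$, together with functions $\varphi_{v,h}:\mathbb R^d\to\mathbb R$ for $v\in V$ and $h\ge1$, such that for some constants $\kappa,\alpha>0$:*

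*(S1) Each $\varphi_{v,h}$ is convex and $\kappa|v|$-Lipschitz, and*

$$0\le\varphi_{v,h}(x)-h-\langle v,x\rangle\le\kappa\,(|v||x|)^{1+\alpha}h^{-\alpha}.$$

*(S2) $V$ spans $\mathbb R^d$, and for each $v\in V$ the vector $-v$ is a sum of at most $\kappa$ vectors of $V$, each of length at most $\kappa|v|$.*

**Lemma 2.2.** *After a linear change of coordinates, every gauge admits a slope system whose functions have the form $w\gamma(x-a)$, and in which $V$ contains all positive multiples of $e_1,\dots,e_d$.*

*Proof:* By Alexandrov's theorem [11], a convex function has a second-order expansion at almost every point. Let $u\ne0$ be such a point for $\gamma$, with gradient $g(u)$. Since $\gamma$ is Lipschitz, there is a constant $\kappa_u$ with

$$0\le\gamma(u+y)-\gamma(u)-\langle g(u),y\rangle\le\kappa_u|y|^2\qquad\text{for all }y. \tag{3}$$

The gradients are bounded and satisfy $\langle g(u),u\rangle=\gamma(u)$. Hence $\langle g(u),z\rangle\to\gamma(z)>0$ as $u\to z\neq0$.

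By compactness of the unit sphere, there are finitely many such points $u_i$, with gradients $g_i$, such that every $z\ne0$ has $\langle g_i,z\rangle>0$ for some $i$. Thus the $g_i$ span $\mathbb R^d$, and some combination of them with positive coefficients vanishes. By homogeneity we may assume $\gamma(u_i)=1$. After renumbering and changing coordinates we may also assume $g_j=e_j$ for $j\le d$.

The set $V=\{wg_i:w>0\}$ satisfies (S2). For $v=wg_i$ put $a=-(h/w)u_i$ and

$$\varphi_{v,h}(x)=w\gamma(x-a)=h\,\gamma\big(u_i+(w/h)x\big).$$

Then (3) gives (S1) with $\alpha=1$. □

A linear change of coordinates does not affect the set of vectors $D(x)$, so we use these coordinates until the end of Section 4. If $\gamma$ is polyhedral, it is linear near each $u_i$, and the error in (S1) vanishes on any given bounded set once $h$ is large. If its unit ball is also rational, the $u_i$ and the coordinates can be chosen rational.

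For an arbitrary list of $M$ functions on $\mathbb R^d$, we again write $D(x)$ for the sorted vector of their values and $F_\lambda=\langle\lambda,D\rangle$.

**Definition 2.2.** *Let $s,Z\ge2$ be integers and $\Gamma=\{0,\dots,s^2-1\}^d$. A list of functions simulates $f:\Gamma\to\mathbb R$ if there are $\lambda\in[1,\infty)^M$ and $F_0\in\mathbb R$ with*

$$|F_\lambda(x)-F_0-f(x)|\le\frac1Z\quad(x\in\Gamma),\qquad \inf_{\mathbb R^d}F_\lambda\ge F_0+\min_\Gamma f-\frac1Z. \tag{4}$$

**Proposition 2.1.** *Fix a slope system and let $s\le Z$. Let $\mathcal T$ be a list of at most $Z$ triples $\tau=(\xi,q,r)\in\mathbb Z^d\times\mathbb Z\times\mathbb Z$ with $0\le r<q\le Z$ and $\|\xi\|_\infty\le q$. Assume that each of these vectors $\xi$, and each $e_j$, can be written as $(v-v')/\theta$ with $v,v'\in V$, $|v|,|v'|\le Z$ and $1/Z\le\theta\le Z$.*

*Then a single list of $M=O(s(|\mathcal T|+1))$ functions of the system simulates all the functions*

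$$f_c(x)=\sum_{\tau=(\xi,q,r)\in\mathcal T}c_\tau\,\mathbf 1\big[\langle\xi,x\rangle\equiv r \bmod q\big],\qquad c\in[-Z,Z]^{\mathcal T}.$$

*The parameters $|v|$ and $h$, the $\lambda_i$ and $|F_0|$ are at most $Z^{O(1)}$. On $\Gamma$ the entries of $D$ lie between $1$ and $Z^{O(1)}$.*

*Proof:* By (S2) we can fix $v_1,\dots,v_k\in V$ that span $\mathbb R^d$ and have sum zero. Then

$$\|x\|=\max_i\langle v_i,x\rangle-\min_i\langle v_i,x\rangle$$

is a norm. Choose $1\le\rho\le Z^{O(1)}$ with $\|x\|\le\rho$ on $\Gamma$, and let $\Omega=\{x:\|x\|\le4\rho\}$.

*The list.* We first define groups of affine functions. A *vernier* for $\xi=(v-v')/\theta$ is the group of the $4\sigma$ endpoints in (2), with $y=\langle v,x\rangle$ and $y'=\langle v',x\rangle$. We take the following groups.

- For each $\tau=(\xi,q,r)$, a vernier for $\xi$ with parameters $(2ds,\,q,\,r-dqs^2)$. We call its function $W_\tau$.
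- For each $j\le d$, a vernier for $e_j$ with parameters $(s,1,0)$.
- One group of linear functions that cancel the slopes of all preceding functions, one at a time, by (S2).
- A last group, consisting of the $2k$ functions $\langle v_i,x\rangle$ and $\langle v_i,x\rangle+\rho$.

There are $M=O(s(|\mathcal T|+1))$ functions, and their sum is constant. On $\Omega$ they are bounded in absolute value by some $\Delta\le Z^{O(1)}$. Add $h_0+3i\Delta$ to all functions of the $i$-th group, where $h_0\ge1$ will be chosen below. On $\Omega$ every group now occupies a fixed block of ranks, with the last group on top. Let $\tilde D(x)$ be the sorted vector of these affine functions.

Our list is obtained by replacing each function $h+\langle v,x\rangle$ by $\varphi_{v,h}$. Here $h\ge h_0$. Sorting does not increase distances in the maximum norm, so (S1) gives

$$\|D(x)-\tilde D(x)\|_\infty\le\eta:=Z^{O(1)}h_0^{-\alpha}\qquad(x\in\Omega). \tag{5}$$

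*The oscillating part.* Give the vernier of $\tau$ the coefficient $c_\tau$, and the vernier of each $e_j$ the coefficient $-Z^3$. Define $\mu\in\mathbb R^M$ as follows. At the $i$-th rank in the block of a vernier with coefficient $c$ and scale $\theta$, its entry is $(-1)^{i+1}c/\theta$. All other entries are zero. Thus $\|\mu\|_\infty\le Z^4$.

By Lemma 2.1, on $\Omega$ the function $\langle\mu,\tilde D\rangle$ differs by a constant from $g+\pi$, where

$$g(x)=\sum_\tau2c_\tau W_\tau(\langle\xi,x\rangle),\qquad \pi(x)=2Z^3\sum_{j=1}^d\min\big\{\tfrac12,\operatorname{dist}(x_j,\{0,\dots,s^2-1\})\big\}.$$

On $\Gamma$ we have $|\langle\xi,x\rangle|\le dq(s^2-1)$, and every integer in this range that is congruent to $r$ modulo $q$ is a peak of $W_\tau$. Hence $g+\pi=g=f_c$ on $\Gamma$.

We claim that $g+\pi\ge\min_\Gamma f_c$ everywhere. Note that $|g|\le Z^2$ and that $g$ is $2Z^3$-Lipschitz for the $\ell_1$-norm. If every coordinate of $x$ is within $\frac12$ of $\{0,\dots,s^2-1\}$, rounding $x$ to $\Gamma$ increases $g$ by at most $\pi(x)$. Otherwise $\pi(x)\ge Z^3\ge2Z^2$. The claim follows in both cases.

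*The convex part.* Let $\nu=(1,\dots,1,2,\dots,2)$, with $k$ entries equal to $2$. Put $\Psi=\langle\nu,D\rangle$ and $\tilde\Psi=\langle\nu,\tilde D\rangle$. The function $\Psi$ is the sum of all functions of the list plus the sum of the $k$ largest. It is therefore convex on $\mathbb R^d$.

On $\Omega$, up to a constant, $\tilde\Psi$ is the sum of the $k$ largest functions in the last group. The $k$ functions $\langle v_i,x\rangle+\rho$ have constant sum, and they are the largest ones when $\|x\|\le\rho$. Replacing the smallest of them by the largest $\langle v_i,x\rangle$ changes their sum by $\|x\|-\rho$. Therefore

$$\tilde\Psi(x)-\tilde\Psi(0)\ge\max\{0,\|x\|-\rho\}\quad(x\in\Omega),\qquad\text{with equality on }\Gamma. \tag{6}$$

*The rank weights.* All entries of $D$ are $\Lambda$-Lipschitz for $\|\cdot\|$, where $1\le\Lambda\le Z^{O(1)}$ does not depend on $h_0$. Put

$$\Theta=3MZ^4\Lambda,\qquad\lambda=\Theta\nu+\mu,$$

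so that $1\le\lambda_i\le3\Theta$. By the two preceding steps there is a constant $F_0$ such that $\langle\lambda,\tilde D\rangle$ equals $F_0+f_c$ on $\Gamma$ and is at least $F_0+\min_\Gamma f_c$ on $\Omega$. Choose $h_0\le Z^{O(1)}$ so that $\eta\le1/(3\Theta MZ)$. Then (5) gives (4), with the infimum restricted to $\Omega$.

It remains to consider points outside $\Omega$. On $\Omega$ we have $|\Psi-\tilde\Psi|\le2M\eta\le\frac12$. On its boundary, (6) therefore yields $\Psi(x)-\Psi(0)\ge3\rho-1\ge\|x\|/2$. By convexity, $\Psi(x)-\Psi(0)\ge\|x\|/2$ for all $x\notin\Omega$. For these points

$$F_\lambda(x)-F_\lambda(0)\ge(\Theta/2-MZ^4\Lambda)\|x\|>0 .$$

Since $0\in\Gamma$, this proves (4). The list does not depend on $c$, and the stated bounds follow from the choices made. □

Even without any triples, the construction produces many optimal solutions.

**Corollary 2.1.** *For every polyhedral gauge, Problem (1) with at most $M$ weighted demand points can have $\Omega(M^{2d})$ isolated optimal solutions.*

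*Proof:* Use Lemma 2.2, write $e_j=2e_j-e_j$, and take $\mathcal T$ empty. For large $h_0$ we have $D=\tilde D$ on $\Omega$. Since $\pi>0$ outside $\Gamma$, the optimal set is exactly $\Gamma$. It has $s^{2d}$ points, and $M=O(s)$. □

We now state the construction in the form in which it will be used.

**Theorem 2.1.** *Let $\gamma$ be any gauge, $s,K\ge2$ and $Z\ge\max\{s,d^2K^4\}$. There is a configuration of $O(sK^4)$ weighted demand points that simulates every function*

$$f(x)=\sum_{q\le K}\ \sum_{j\le l}f_{q,j,l}(x_j\bmod q,\ x_l\bmod q),\qquad|f_{q,j,l}|\le Z. \tag{7}$$

*The bounds of Proposition 2.1 hold.*

*Proof:* Let $\mathcal T$ consist of the triples $(ae_j-be_l,q,r)$ with $q\le K$, $j\le l$, $1\le a,b\le q$ and $0\le r<q$. There are at most $d^2K^4$ of them. By Lemma 2.2, Proposition 2.1 applies with $\theta=1$.

Expand a summand of (7) into its Fourier series modulo $q$. Its frequencies are supported on $\{j,l\}$, so each has a representative $\xi=ae_j-be_l$. If $\hat f(\xi)$ is the corresponding coefficient, then $|\hat f(\xi)|\le Z$ and the summand equals

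$$\sum_\xi\sum_{r=0}^{q-1}\operatorname{Re}\big(\hat f(\xi)e^{2\pi \mathrm i r/q}\big)\,\mathbf 1\big[\langle\xi,x\rangle\equiv r\bmod q\big].$$

Hence $f=f_c$ for some $c\in[-Z,Z]^{\mathcal T}$. □

## 3 Single facility model

We start with the upper bounds, which follow from the approach of [22] by standard means. Let $\gamma(x)=\max_{g\le G}\langle e_g^o,x\rangle$ be polyhedral. Consider the $MG$ affine functions $w_i\langle e^o_g,x-a_i\rangle$, and the arrangement of the hyperplanes on which two of them agree.

**ALGORITHM 3.1.** *Solving $1/\mathbb R^d/\bullet/\gamma/\Sigma_{ord}$ for polyhedral $\gamma$*

*Step 1* Construct the arrangement. Store with each hyperplane the pairs of functions that define it.

*Step 2* Sort the functions in one cell and mark the last function of each demand point. Compute the affine expression of $F_\lambda$ on this cell.

*Step 3* Visit all cells by depth-first search. On crossing a facet, restore the order by exchanging neighbors, and update the marks and the expression.

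*Step 4* Evaluate each vertex with the expression of one incident cell, and output the best vertex.

**Proposition 3.1.** *For a fixed polyhedral gauge, the $O(M^{2d})$ vertices of the arrangement form an FDS for all $\lambda\ge0$. For $d\ge2$, Algorithm 3.1 takes $O(M^{2d})$ arithmetic operations.*

*Proof:* The differences $e_g^o-e_{g'}^o$ span $\mathbb R^d$, so every cell is pointed. On each cell $F_\lambda$ is affine and non-negative, and hence minimal at a vertex.

There are $O(M^2)$ hyperplanes, so Step 1 takes $O(M^{2d})$ operations [9]. An exchange of neighbors either swaps the ranks of two marked functions, or moves a mark, or has no effect on $F_\lambda$. It therefore costs $O(1)$. Crossing a facet reverses exactly the pairs stored with its hyperplane. The exchanges are found by scanning these pairs once and re-examining the neighbors after each exchange. There are $O(M^2)$ stored pairs in total, and each hyperplane contains $O(M^{2d-2})$ facets. □

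### 3.1 The size of formulations

**Definition 3.1.** *A piece is a non-empty set $P=\{z\in\mathbb R^k:E(z)\in\mathcal K\}$ together with an affine map $y:\mathbb R^k\to\mathbb R^M$. Here $E$ is affine, and $\mathcal K$ is a product of one or more factors, each a half-line or a three-dimensional second-order cone. A formulation is a finite family of pieces $(P_\nu,y_\nu)$, and its size is the total number of factors. It has accuracy $\varepsilon$ for a configuration if*

$$(1-\varepsilon)\operatorname{opt}(\lambda)\le\min_\nu\inf_{z\in P_\nu}\langle\lambda,y_\nu(z)\rangle\le(1+\varepsilon)\operatorname{opt}(\lambda)\qquad\text{for all }\lambda\in\mathbb R^M_+. \tag{8}$$

The formulation may depend on the configuration in any way, and it only has to reproduce the optimal value. Variables and linear equations are free of charge. A second-order cone of higher dimension $k$ can be written with $k-2$ factors.

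The definition includes the usual approaches. A mixed-integer model of size $t$ with $b$ binary variables gives a formulation of size at most $2^bt$. One may also use a separate program for each ordered region. An FDS $\{x_1,\dots,x_t\}$ gives an exact linear formulation of size $t$, by taking $y(z)=\sum z_iD(x_i)$ on a simplex. In particular, size $O(M^{2d})$ suffices for polyhedral gauges.

Our lower bound follows the method of Yannakakis [24]: a small formulation yields a short factorization of a matrix, and hence a small cover by rectangles. The first lemma is the conic version of the first step, due to Gouveia, Parrilo and Thomas [14]. We write $\mathbb S$ for the cone of positive semidefinite $2\times2$ matrices, with the trace inner product. A product of two non-negative numbers is a special case of such an inner product.

**Lemma 3.1.** *For a piece $P$ with $t$ factors there are maps $T_0,\dots,T_t:P\to\mathbb S$ such that every affine function that is non-negative on $P$ equals $\sum_k\langle S_k,T_k(z)\rangle$ on $P$, for suitable $S_k\in\mathbb S$.*

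*Proof:* Let $\mathcal K'$ be the smallest face of $\mathcal K$ containing the convex set $E(P)$. Then $E(P)$ meets the relative interior of $\mathcal K'$. Thus the constraint $E(z)\in\mathcal K'$ is strictly feasible within the affine space $\{z:E(z)\in\operatorname{span}\mathcal K'\}$.

By conic duality, a non-negative affine function on $P$ has the form $c+\langle S,E(z)\rangle$, with $c\ge0$ and $S$ in the dual cone of $\mathcal K'$ within its span. The face $\mathcal K'$ is a product of points, half-lines and three-dimensional second-order cones. The latter are self-dual and isomorphic to $\mathbb S$. □

A *rectangle* in a matrix is the product of a set of rows and a set of columns. The next lemma handles both the cones and the error $\varepsilon$. It combines a rescaling as in [6] with the angle doubling that underlies [3].

**Lemma 3.2.** *Let $\Phi$ be a matrix with $X\ge8$ columns and entries at most $X$. Suppose that*

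$$\Phi(Y,x)=\sum_{k=1}^R\langle S_k(Y),T_k(x)\rangle,\qquad S_k(Y),T_k(x)\in\mathbb S,\quad R\le X.$$

*Then there are $O(R\log X)$ rectangles that cover all entries $\ge\frac12$ and contain no entry smaller than $X^{-16}$.*

*Proof:* For each $k$ let $T=\sum_xT_k(x)$. Replace $S_k(Y)$ by $T^{1/2}S_k(Y)T^{1/2}$ and $T_k(x)$ by $T^{-1/2}T_k(x)T^{-1/2}$, using the pseudo-inverse if necessary. The inner products do not change, since the range of $T_k(x)$ lies in that of $T$. Afterwards

$$\operatorname{tr}T_k(x)\le2,\qquad\operatorname{tr}S_k(Y)=\sum_x\langle S_k(Y),T_k(x)\rangle\le X^2.$$

Splitting each matrix into two matrices of rank at most one gives

$$\Phi(Y,x)=\sum_{k=1}^{4R}\langle u_k(Y),v_k(x)\rangle^2$$

with vectors in $\mathbb R^2$ of length at most $X$. Choose angles $\phi=\phi_k(Y)$ and $\psi=\psi_k(x)$ such that $\langle u_k,v_k\rangle=|u_k||v_k|\sin\pi(\phi-\psi)$. Write $[t]$ for the distance from $t$ to $\mathbb Z$, so that $2[t]\le|\sin\pi t|\le\pi[t]$.

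Divide $\mathbb R/\mathbb Z$ into $16$ equal arcs. For each $k$, each $j\ge0$ with $2^j\le2X^3$, and each pair of arcs $J,J'$ at distance at least $\frac18$, take the rectangle

$$\{Y:|u_k|\ge X^{-2},\ 2^j\phi\in J\}\times\{x:|v_k|\ge X^{-2},\ 2^j\psi\in J'\}.$$

On this rectangle $[\phi-\psi]\ge1/(16X^3)$. Hence $|\sin\pi(\phi-\psi)|\ge X^{-4}$ and $\Phi\ge X^{-16}$.

Conversely, let $\Phi(Y,x)\ge\frac12$. Some $k$ has $\langle u_k,v_k\rangle^2\ge1/(8R)\ge X^{-2}$. Then $|u_k|,|v_k|\ge X^{-2}$ and $[\phi-\psi]\ge1/(\pi X^3)$. Choose $j\ge0$ with $2^j[\phi-\psi]$ between $\frac14$ and $\frac12$. Then $2^j\le2X^3$, and the arcs containing $2^j\phi$ and $2^j\psi$ are at distance at least $\frac18$. So the entry is covered. □

The matrix that we will simulate is a unique disjointness matrix, as in Fiorini et al. [12]. To obtain the exact exponent we need a cover bound that is almost equal to the number of columns. Kwan, Sauermann and Zhao [16] obtained such a bound for a matrix defined by polynomials of growing degree. Since (7) only couples pairs of coordinates, we use instead a quadratic matrix with small sets over a large ground set. The argument is modeled on the use of sunflowers by Razborov and by Alon and Boppana [1].

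**Lemma 3.3.** *Fix $n\ge2$. Let the columns be $X\ge2$ distinct $n$-element subsets $I$ of a finite ground set, and let the rows be all its subsets $Y$. Suppose that a family of rectangles covers all pairs with $Y\cap I=\emptyset$ and contains no pair with $|Y\cap I|=1$. Then it has $\Omega(X/\log^nX)$ members.*

*Proof:* Let $Y$ contain each element independently with probability $1/n$. The expected number of columns disjoint from $Y$ is $X(1-1/n)^n\ge X/4$. We bound the contribution of a single rectangle $\mathcal Y\times\mathcal I$.

A sunflower is a family of sets whose pairwise intersections all equal the same core. Its petals are the sets minus the core. By the theorem of Erdős and Rado [10], any family of more than $n!(t-1)^n$ sets of size $n$ contains a sunflower with $t$ members. Take $t=\lceil en\ln X\rceil$, and split $\mathcal I$ into such sunflowers and at most $n!\,t^n$ remaining sets.

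Let $I$ belong to one of the sunflowers, and suppose that $Y\in\mathcal Y$ and $Y\cap I=\emptyset$. Then $Y$ misses the core, so it meets no petal in exactly one element. The petals are non-empty and disjoint, and each is met in exactly one element with probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Consequently

$$\Pr[Y\in\mathcal Y,\ Y\cap I=\emptyset]\le\big(1-\tfrac1{en}\big)^t\le1/X.$$

The rectangle thus contributes at most $n!\,t^n+1=O(\log^nX)$ to the expectation. □

We can now prove the main result.

**Theorem 3.1.** *Let $\gamma$ be any gauge on $\mathbb R^d$ and let $0<\delta<1$. There is a constant $C$ such that, for all large $M$, some configuration of at most $M$ weighted demand points has no formulation of accuracy $M^{-C}$ and size less than $M^{2d-\delta}$.*

*Proof:* Fix an integer $m\ge2$ with $2dm/(m+16)>2d-\delta$. For a large integer $U$, Bertrand's postulate gives primes $p_i\in(2^{i-1}U,2^iU]$ for $i=1,\dots,m$. Put

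$$p=p_1\cdots p_m,\quad X=p^d,\quad s=\lceil\sqrt p\,\rceil,\quad K=4^mU^2,\quad Z=4X^{16}.$$

The configuration of Theorem 2.1 has $O(U^{m/2+8})$ points. Choose $U$ of order $M^{2/(m+16)}$ so that it has at most $M$ points. Then $X$ has order $M^{2dm/(m+16)}$.

*The simulated functions.* To $x\in\mathbb Z^d$ associate the set

$$I(x)=\{(j,\,i,\,x_j\bmod p_i):j\le d,\ i\le m\},$$

which has $n=dm$ elements. As columns we take the $X$ points of $\{0,\dots,p-1\}^d\subset\Gamma$. Their sets $I(x)$ are distinct by the Chinese remainder theorem.

For each set $Y$ of such triples let

$$f_Y(x)=(|Y\cap I(x)|-1)^2\ge0.$$

The number $|Y\cap I(x)|$ is a sum of $n$ indicators, each depending on one residue $x_j\bmod p_i$. Expanding the square shows that $f_Y$ has the form (7). Let $\lambda_Y$ and $F_Y$ be the vector $\lambda$ and the constant $F_0$ that simulate it. By (4), $\operatorname{opt}(\lambda_Y)\ge F_Y-1/Z$.

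Put $\varepsilon=M^{-C}$ and

$$\Phi(Y,x)=(1+2\varepsilon)\langle\lambda_Y,D(x)\rangle-(1-\varepsilon)(F_Y-1/Z).$$

Both $\langle\lambda_Y,D(x)\rangle$ and $|F_Y|$ are at most $Z^{O(1)}=M^{O(1)}$. For a large constant $C$, (4) therefore gives

$$|\Phi(Y,x)-f_Y(x)|\le3/Z<X^{-16}. \tag{9}$$

*The factorization.* Consider a formulation of accuracy $\varepsilon$ and size $t$. Let $\mathcal C$ be the convex hull of $\bigcup_\nu y_\nu(P_\nu)$ plus the non-negative orthant.

The point $(1+\varepsilon)D(x)$ lies in the closure of $\mathcal C$. Otherwise it could be strictly separated from $\mathcal C$ by some $\lambda\ge0$, which contradicts the upper bound in (8). For a column $x$ all entries of $D(x)$ are positive, and hence $(1+2\varepsilon)D(x)\in\mathcal C$. So we can write

$$(1+2\varepsilon)D(x)=\sum_\nu\omega_\nu(x)\,y_\nu(z_\nu(x))+b(x),$$

with convex coefficients $\omega_\nu(x)$, points $z_\nu(x)\in P_\nu$ and a vector $b(x)\ge0$. Then

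$$\Phi(Y,x)=\sum_\nu\omega_\nu(x)\Big(\langle\lambda_Y,y_\nu(z_\nu(x))\rangle-(1-\varepsilon)(F_Y-1/Z)\Big)+\langle\lambda_Y,b(x)\rangle.$$

By the lower bound in (8), the expression in parentheses is an affine function of $z_\nu$ that is non-negative on $P_\nu$. Lemma 3.1 now writes $\Phi$ as in Lemma 3.2, with $R\le2t+M$ terms.

*The count.* Suppose that $R\le X$. By (9), the entries of $\Phi$ are at most $n^2+1\le X$, so Lemma 3.2 applies. Again by (9), its rectangles cover all pairs with $Y\cap I(x)=\emptyset$ and contain no pair with $|Y\cap I(x)|=1$. Lemma 3.3 gives

$$2t+M\ge R=\Omega(X/\log^{n+1}X).$$

This bound is trivially true if $R>X$. Since $2dm/(m+16)>2d-\delta>1$, we conclude that $t\ge M^{2d-\delta}$ for large $M$. □

### 3.2 Running time in the plane

We now turn to arbitrary algorithms. In the plane, (7) places no restriction on how the coordinates interact, and this allows a reduction from satisfiability.

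We say that an algorithm *has exponent $\omega$* if, given coordinates, weights and rank weights that are integers of at most $L$ bits, it computes $\operatorname{opt}(\lambda)$ up to relative error $2^{-L}$ in time $M^\omega(L+\log M)^{O(1)}$. For a fixed rational polygon, Algorithm 3.1 works with numbers of $O(L+\log M)$ bits and has exponent $4$.

**Theorem 3.2.** *Let $\gamma$ be a planar gauge whose unit ball is a rational polygon, and let $0<\delta<1$. Suppose that the weighted problem (1) has an algorithm with exponent $4-\delta$. Then, for every fixed $0<\beta<1$, the following problems can be solved in time $2^{(1-\delta/4)n+o(n)}$:*

*i) minimizing over $\{0,1\}^n$ a multilinear polynomial of degree at most $n^\beta$ with integer coefficients of absolute value at most $2^n$;*

*ii) deciding satisfiability of a CNF formula with $n$ variables and at most $2^{n^\beta}$ clauses of arbitrary width.*

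*Proof:* We keep the letter $d$ for the dimension, here $d=2$, since the argument will be used again.

ad i) Let $b=\lceil2\log_2n\rceil$ and $m=\lceil n/(db)\rceil$. For large $n$ there are $m$ distinct primes $p_i$ between $2^b$ and $2^{b+1}$. Split the variables into $dm$ blocks of size at most $b$. A point $x\in\mathbb Z^d$ encodes the assignment in which block $(j,i)$ receives the last binary digits of $x_j\bmod p_i$. With

$$s=\lceil\sqrt{p_1\cdots p_m}\,\rceil=2^{n/(2d)+o(n)},$$

every assignment is encoded by a point of $\Gamma$.

Let $f(x)$ be the value of the polynomial at the assignment encoded by $x$. Each monomial depends only on $x$ modulo a product of at most $n^\beta$ of the primes. Thus $f$ has the form (7), with $K=2^{o(n)}$ and $Z=4^n$. Theorem 2.1 gives an instance with $M=2^{n/(2d)+o(n)}$ and

$$\big|\operatorname{opt}(\lambda)-F_\lambda(0)+f(0)-\min_\Gamma f\big|\le2/Z. \tag{10}$$

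The construction is explicit, and its data can be computed to $O(n)$ bits in time $2^{n/(2d)+o(n)}$. Moving the points by $\varepsilon$, and changing the $w_i$ and $\lambda_i$ by factors $1\pm\varepsilon$, changes the optimum by at most $\varepsilon Z^{O(1)}$. We may therefore round the data and scale them to integers of $L=O(n)$ bits, so that the assumed algorithm determines $\operatorname{opt}(\lambda)$ up to $\frac14$. As $\min_\Gamma f$ is an integer, (10) determines it. The total time is $M^{2d-\delta}2^{o(n)}=2^{(1-\delta/(2d))n+o(n)}$.

ad ii) We use the width reduction of Schuler [23]. Let $t$ be the number of clauses and $k=\lfloor n^{(1+\beta)/2}\rfloor$. While some clause has more than $k$ literals, branch into two cases: either replace the clause by its first $k$ literals, or set these literals to false and simplify. The formula is satisfiable if and only if one of the two new formulas is.

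Each path has at most $t$ steps of the first kind and at most $n/k$ of the second. Hence there are at most $(t+n+1)^{n/k}=2^{o(n)}$ leaves. At a leaf, the number of violated clauses is a multilinear polynomial of degree at most $k$ with coefficients of absolute value at most $t$. Apply i) to each leaf. □

The Exponential Time Hypothesis, and with it the bounded-width Strong Exponential Time Hypothesis, was refuted in 2026; see [13]. It is therefore essential that Theorem 3.2 allows growing degree, unbounded width and many clauses. We know of no algorithm for i) or ii) with running time $2^{(1-c)n}$ for a constant $c>0$. As a lower bound, Theorem 3.2 is conditional on there being none. Theorem 3.1 needs no such condition.

## 4 Extension to the multifacility case

The multifacility models of [22] have monotone rank weights and are convex. We consider instead the location-allocation model, studied for instance in [5], in which every demand point uses its closest facility. For $x=(x_1,\dots,x_N)\in\mathbb R^{dN}$, let $D(x)$ be the sorted vector of the numbers

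$$\min_{k\le N}w_i\gamma(x_k-a_i),\qquad i=1,\dots,M.$$

The objective, its optimal value and formulations are defined as before.

**Theorem 4.1.** *Fix a gauge on $\mathbb R^d$, a number $N$ of facilities and $0<\delta<1$.*

*i) There is a constant $C$ such that, for all large $M$, some configuration of at most $M$ weighted demand points has no formulation of accuracy $M^{-C}$ and size less than $M^{2dN-\delta}$.*

*ii) If the gauge is polyhedral, every configuration has an exact linear formulation of size $O(M^{2dN})$.*

*Proof:* ad i) Take the functions of Lemma 2.2. The functions $x\mapsto\varphi_{v,h}(x_k)$, $k\le N$, form a slope system in $\mathbb R^{dN}$ that contains all positive multiples of the unit vectors. The proof of Theorem 2.1 uses nothing else. It therefore yields a list of functions $w_i\gamma(x_{k(i)}-a_i)$ that simulates every function (7) in dimension $dN$. Let $\hat D$ and $\hat F_\lambda$ refer to this list. Every index $k$ occurs as some $k(i)$, because the slopes of the last group span $\mathbb R^{dN}$.

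We make the prescribed assignment $i\mapsto k(i)$ the closest one. Let $o_k=kJe_1$ for a large number $J$, put $o=(o_1,\dots,o_N)$, and move each $a_i$ to $a_i+o_{k(i)}$. For any given bounded set of points $x$, and $J$ large enough,

$$D(o+x)=\hat D(x). \tag{11}$$

In particular we may assume (11) on $\Gamma$.

Let $\lambda$ be one of the simulating vectors, and let $x'$ satisfy $F_\lambda(x')\le\hat F_\lambda(0)$. Since $\lambda_M\ge1$ and $\hat F_\lambda(0)\le Z^{O(1)}$, every demand point has a facility at weighted distance at most $Z^{O(1)}$. So each $o_k$ has a facility within a distance bounded independently of $J$ and $\lambda$.

For large $J$ these $N$ facilities are distinct. After renumbering them, $x'=o+x$ with $x$ in a bounded set that does not depend on $J$. Hence (11) applies for large $J$, and $F_\lambda(x')=\hat F_\lambda(x)$. As $F_\lambda(o)=\hat F_\lambda(0)$, this proves $\operatorname{opt}(\lambda)\ge\inf\hat F_\lambda$.

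Thus (4) holds for the multifacility problem on the grid $o+\Gamma$, with the same bounds on $D$, $\lambda$ and $F_0$. The proof of Theorem 3.1 now applies with $dN$ in place of $d$.

ad ii) Consider the $MGN$ affine functions $w_i\langle e^o_g,x_k-a_i\rangle$ on $\mathbb R^{dN}$. The hyperplanes on which two of them agree form an arrangement with pointed cells and $O(M^{2dN})$ vertices. Every $F_\lambda$ is affine and non-negative on each cell, so the vertices form an FDS. □

## 5 Extensions

### 5.1 Non polyhedral norms with equal weights

So far the weights $w_i$ have served to produce bisectors in many directions. For a smooth norm, the positions of the demand points can do this alone. Moreover, every direction becomes available, so the reduction of Section 3.2 works in every dimension.

**Theorem 5.1.** *Let $\gamma$ be the $\ell_p$-norm on $\mathbb R^d$ with $1<p<\infty$, and let $0<\delta<1$. Consider the single facility problem with $w_1=\dots=w_M=1$.*

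*i) The lower bound $M^{2d-\delta}$ of Theorem 3.1 holds for such configurations.*

*ii) If $p$ is rational, an algorithm with exponent $2d-\delta$ would solve both problems of Theorem 3.2 in time $2^{(1-\delta/(2d))n+o(n)}$.*

*Proof:* Let $p'$ be the conjugate exponent and $V=\{v:\|v\|_{p'}=1\}$. Since $V=-V$, (S2) holds. For $v\in V$ define $u$ by $u_j=\operatorname{sign}(v_j)|v_j|^{p'-1}$. Then $\|u\|_p=\langle v,u\rangle=1$. We put $\varphi_{v,h}(x)=\|x+hu\|_p$, which is a distance with unit weight.

The modulus of smoothness of $\ell_p$ has power type $\min\{p,2\}$ [17, Section 1.e], that is,

$$\|u+y\|_p+\|u-y\|_p-2\le\kappa\|y\|_p^{\min\{p,2\}}.$$

Together with $\|u\pm y\|_p\ge1\pm\langle v,y\rangle$, this gives (S1) with $\alpha=\min\{p,2\}-1$.

Every $\xi\ne0$ equals $(v-v')/\theta$ with $v=-v'=\xi/\|\xi\|_{p'}$ and $\theta=2/\|\xi\|_{p'}$. Apply Proposition 2.1 to all triples with $q\le K$, $\xi\in\{1,\dots,q\}^d$ and $0\le r<q$, where $Z\ge\max\{s,dK^{d+2}\}$. The Fourier expansion used for Theorem 2.1 shows that $O(sK^{d+2})$ demand points simulate every function

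$$f(x)=\sum_{q\le K}f_q(x\bmod q),\qquad|f_q|\le Z.$$

For i), repeat the proof of Theorem 3.1. The number of points is now $O(U^{m/2+2d+4})$, so $m+16$ is replaced by $m+4d+8$. For ii), note that the proof of Theorem 3.2 used $d=2$ only to bring $f$ into the form (7), which is no longer required. For rational $p$, each of the numbers needed can be computed to $O(n)$ bits in time $2^{o(n)}$. □

For the Euclidean norm the exponent in ii) is attained.

**Proposition 5.1.** *For fixed $d\ge2$, the Euclidean problem with equal weights has an algorithm with exponent $2d$.*

*Proof:* Scale the weights to $1$ and put $L'=L+\log M$. If $F_\lambda$ vanishes at a demand point, we are done. Otherwise $F_\lambda(a_i)\ge1$ for all $i$, because the data are integers. If $a_i$ is closest to $x$, then $|a_i-a_j|\le2|x-a_j|$ for all $j$, and so $F_\lambda(x)\ge\frac12$. It therefore suffices to approximate every distance up to some $\eta=2^{-O(L')}$.

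Start with a cube of side $2^{O(L)}$ that contains the demand points. It contains an optimal solution, since projecting onto it increases no distance. Subdivide a cube with center $c$ and circumradius $r$ into $2^d$ equal cubes as long as $r>\eta$ and some demand point is within $4r$ of $c$. Each demand point causes $O(1)$ subdivisions per level, so we end with $O(ML')$ cubes.

On a final cube with $r\le\eta$, replace $|x-a_i|$ by $|c-a_i|$. On any other final cube,

$$|x-a_i|=|c-a_i|\sqrt{1+z_i(x)},$$

where $z_i$ is quadratic and $|z_i|\le\frac9{16}$. Truncating the binomial series and rounding gives a polynomial approximation with error $O(\eta)$. It has degree $O(L')$ and dyadic coefficients of $L'^{O(1)}$ bits.

Form the arrangement of the bisectors and of the hyperplanes supporting the facets of the cubes. Within each cube, traverse its cells as in Algorithm 3.1, ordering the demand points by the affine functions $|a_i|^2-2\langle a_i,x\rangle$. Each exchange updates the polynomial approximation of $F_\lambda$ in time $L'^{O(1)}$.

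Finally, triangulate the cells, which gives $M^{2d}L'^{O(1)}$ simplices in total. In fixed dimension, a polynomial can be minimized over a simplex up to $\eta$ in time polynomial in its degree, the bit length and $\log(1/\eta)$ [21]. □

### 5.2 Conclusions

For a fixed polyhedral gauge, the finite dominating set of [22] is, in the worst case and up to a factor $M^\delta$, the smallest linear or second-order cone formulation that serves all rank weights. In the plane, passing from monotone to arbitrary rank weights therefore raises the required size from $O(M^2)$ to essentially $M^4$. The same exponent governs the running time for rational polygonal gauges and for the equally weighted Euclidean plane, unless satisfiability with unbounded clause width can be accelerated exponentially.

Several cases are not covered. Our proofs for polyhedral gauges need unequal weights, and for these gauges the running time bound is restricted to the plane. For non polyhedral gauges we have not given a formulation that matches the lower bound. We also do not treat semidefinite formulations with large blocks, or the trade-off between size and accuracy for errors larger than $M^{-C}$.
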